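# Absolute limits of rigidity detection from non-matched points in two and three views, for Poisson backgrounds of bounded density

Claude

*Autonomous unpublished manuscript*

## Abstract

Two or three images contain about $n$ points each. About $k$ of them are projections, with accuracy $\alpha$, of a common 3D scene, and no matches are given. Moisan and Stival found that their two-view a contrario criterion needs $k$ of order $n^2\alpha$, so that it fails beyond about $1/\alpha$ points. We determine, as $\alpha\to0$, the limits that bind *every* test. The point sets are Poisson with unknown intensities bounded by a multiple of $n$. The cameras are unknown and have bounded distortion, and for three views their centres are not collinear. For two views and $n^2\alpha\ge\log^2(1/\alpha)$, the threshold on $k$ is $n^2\alpha/L$ up to constants, where $L$ is explicit and at most logarithmic. For three views and $n\alpha\ge\log^4(1/\alpha)$, it is $(n\alpha)^{5/2}$ up to logarithms, whereas counting needs $(n\alpha)^3$. The impossibility statements assume that the proportion of outliers stays away from zero. For a fixed proportion of outliers in $(0,1)$, the largest usable number of points is therefore of order $\alpha^{-1}\log(1/\alpha)$ with two views and $\alpha^{-5/3+o(1)}$ with three.

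**keywords:** rigidity detection, non-matched points, three views, meaningful event, minimax test, Cox process.

## 1 Introduction

Several images of a static scene are linked by geometric constraints, and these constraints hold whether or not one knows which points correspond. One may therefore hope to recognize a rigid scene from the positions of its points alone. Without matches, however, accidental coincidences multiply much faster than the points do.

Moisan and Stival [15] quantified this effect with the a contrario method of [7]. Suppose that $k$ pairs with rigidity $\alpha$ (a normalized epipolar distance) are found between two sets of $n$ points. Their number of false alarms is

$$\varepsilon_3=3(n-7)\binom nk^2k!\binom k7\alpha^{k-7}. \tag{1}$$

Since $\binom nk^2k!$ lies between $(n^2/ek)^k$ and $(en^2/k)^k$, large sets become meaningful when $k$ is of order $n^2\alpha$. In particular the criterion stops working when $n$ is much larger than $1/\alpha$. The authors regarded the restrictions imposed by (1) as an absolute limit of rigidity detection, and they proposed the case of more than two views for further study.

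The failure of one criterion does not rule out the others. In this paper we ask what any test can achieve. We keep a robustness property of (1): its proof uses only an upper bound on the density of the points, so it remains valid for non-uniform images once $\alpha$ is multiplied by a constant. This matters because the density of the points returned by a detector is never known exactly. We thus require a test to control false alarms for all independent Poisson point sets with intensity $O(n)$.

For two views, the limit of [15] is nearly the true one. Take cameras of bounded distortion and $n=\alpha^{-a}$ with $1/2<a<1$. Then no test improves on $k\asymp n^2\alpha$ by more than a constant. Near $n=1/\alpha$ a logarithmic gain is possible, and we determine it up to constants.

For three views, counting gives the wrong exponent. A triple of points must satisfy three constraints, so the leading part of (1) becomes $\binom nk^3k!^2\alpha^{3k}$. This requires $k\gtrsim(n\alpha)^3$, hence $n\lesssim\alpha^{-3/2}$. For non-collinear centres and $n\alpha\ge\log^4(1/\alpha)$, we show that the threshold is $(n\alpha)^{5/2}$ up to logarithms, which allows nearly $\alpha^{-5/3}$ points. The test treats each rectified image as a matrix and removes its large singular values before counting coincidences. For the converse, which assumes a positive proportion of outliers, we show that many invisible perturbations of the three densities can together imitate a rigid scene.

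Section 2 sets up the problem and reviews earlier work. Section 3 states the two theorems and builds the criteria. Section 4 proves that they cannot be substantially improved, and gives a ceiling valid for any fixed number of views. Two technical proofs are in the Appendix.

## 2 Non-matched points in two and three views

### 2.1 The rigidity constraint

Let $I=[0,1]^2$ be the image domain and $V\in\{2,3\}$ the number of views. We fix constants $K\ge1$, $B\ge2$, $p\in(0,1)$ and $\eta\in(0,p/2]$. The numbers $0<k\le n$ depend on $\alpha$, which tends to $0$, and all statements are for $\alpha$ small enough. The letters $c,C$ denote positive constants that depend only on the fixed ones. Logarithms are natural.

For $X=(x,y,z)\in[0,1]^3$, put
$$\pi_1X=(x,y),\qquad \pi_2X=(y,z),\qquad \pi_3X=(z,x).$$

**Definition 1** *A rig is a family of projective maps $h_v:I\to I$, $v=1,\dots,V$, such that $K^{-1}|a-a'|\le|h_v(a)-h_v(a')|\le K|a-a'|$ for all $a,a'\in I$. Its cameras are the maps $h_v\circ\pi_v$.*

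This is the general situation, locally. Take two pinhole cameras with distinct centres, or three with non-collinear centres. Take a point that they all see, off the line or plane through the centres. Choose projective coordinates that send the centres to infinity along the axes and a small box around the point to the unit cube. The cameras then have the above form, and $K$ measures the distortion of the rectification. In these coordinates the epipolar constraint says that views 1 and 2 agree on $y$. A third view must also agree with them on $z$ and on $x$.

### 2.2 Background laws and rigid laws

The observation consists of $V$ unlabelled finite subsets of $I$.

**Definition 2** *A background law is the law of $V$ independent Poisson processes on $I$ whose intensity functions are at most $Bn$.*

**Definition 3** *A rigid law is obtained as follows. Choose a rig and a Poisson process of tuples $(X,m_1,\dots,m_V)\in[0,1]^3\times I^V$, the inliers, with expected number $k$ and with $|m_v-h_v(\pi_vX)|\le\alpha$ for all $v$. Put the points $m_v$ in image $v$, and add to each image an independent Poisson process of outliers. The total intensity in each image must be at most $Bn$.*

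Apart from these conditions, the distributions of the scene and of the errors are arbitrary. For example, the scene may fill a volume or lie on a surface.

A test knows $n,k,\alpha$ and the fixed constants. Its risk is its largest probability of answering "rigid" under a background law, plus its largest probability of answering "not rigid" under a rigid law. Detection is *possible* if the infimum of the risk over all tests tends to $0$. It is *impossible* if this infimum tends to $1$, which is the risk of a test that ignores the images.

### 2.3 Earlier work

Camera geometry has been estimated without correspondences in [3, 6, 14], and the criterion of [15] has been combined with photometric descriptors in [19]. These works do not give detection limits for an unknown background.

In statistics, testing the dependence of two unlabelled samples is the broken sample problem [1]. Jiao, Wu and Xu [10] found its threshold for a known joint law, and Gong, Wu and Xu [9] treated an unknown linear relation between Gaussian samples. In their Gaussian models of fixed dimension, dependence is detectable as soon as the noise tends to zero, however large the sample. The marginal laws are known exactly there. The upper limits on $n$ proved below come from dropping this knowledge. The gain from additional views is studied in [21, 22] for a different task, the recovery of a planted matching.

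Several of our tools have a history. The confusion between true clustering and a random intensity goes back to Feller [8] and Bartlett [2]. Moment matching is due to [13], and its use with Gauss quadrature and Charlier polynomials is surveyed in [23]. Our three-view statistic combines centred triangle counts [4] with singular value thresholding [5]. Its bias is a product of estimation errors, as in semiparametric estimation [18]. The analogous difficulty for networks, separating triadic closure from homophily, is discussed in [16]. We know of no earlier occurrence of the thresholds below.

## 3 Criteria for rigidity detection

### 3.1 The thresholds

**Theorem 1 (two views)** *Let $V=2$ and $n^2\alpha\ge\log^2(1/\alpha)$. Set*
$$\xi=2+\frac{\log(1/\alpha)}{n\alpha},\qquad L=\frac{\log(1/\alpha)}{\log\xi}.$$

*(i) If $k\ge Cn^2\alpha/L$, detection is possible.*

*(ii) If $k\le cn^2\alpha/L$ and $k\le(1-p)n$, detection is impossible.*

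The hypothesis gives $\xi\le2+\alpha^{-1/2}$, hence $1\le L\le\log(1/\alpha)/\log2$. If $n=\alpha^{-a}$ with $1/2<a<1$, then $L\to1/(1-a)$, and the threshold has the order predicted by (1).

**Theorem 2 (three views)** *Let $V=3$ and $n\alpha\ge\log^4(1/\alpha)$.*

*(i) If $k\ge C(n\alpha)^{5/2}\sqrt{\log(1/\alpha)}$, detection is possible.*

*(ii) If $k\le c(n\alpha)^{5/2}/\log^4n$ and $k\le(1-p)n$, detection is impossible.*

Both impossibility statements hold even when the cameras are known, the scene is uniform in the cube, the only error comes from the pixel size, and all total intensities lie between $(1-\eta)n$ and $(1+\eta)n$.

Solving the inequalities for $n$ gives the limits on the number of points.

**Corollary 1** *Let $k=(1-p)n$, and keep the lower bound on $n$ of the relevant theorem. Then:*

| views | detection is possible if | detection is impossible if |
|---|---|---|
| 2 | $n\le c\,\alpha^{-1}\log(1/\alpha)$ | $n\ge C\alpha^{-1}\log(1/\alpha)$ |
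| 3 | $n\le c\,\alpha^{-5/3}\log^{-1/3}(1/\alpha)$ | $n\ge C\alpha^{-5/3}\log^{8/3}(1/\alpha)$ |

### 3.2 Quantizing the geometry

In the rest of Section 3,
$$N=\lfloor1/(16K\alpha)\rfloor,\qquad D=BK^2n/N,$$
so that $n\alpha\le D\le Cn\alpha$.

We use two partitions of $[0,1]$: the one into $N$ equal intervals, and its shift by $1/(2N)$ modulo $1$. A *grid* $\theta$ consists of a rig and of one of these partitions for each of the three axes. Mapping the product partitions by $h_v$ gives $N^2$ disjoint *cells* in image $v$. They are indexed by $(x,y)$, $(y,z)$ and $(z,x)$ respectively, where $x,y,z$ now range over $\{1,\dots,N\}$.

A cell has area at most $K^2/N^2$. Under every background or rigid law, its expected number of points is therefore at most $D/N$.

An inlier is *aligned* with $\theta$ if, for some indices $(x,y,z)$, each $m_v$ lies in the cell indexed by $\pi_v(x,y,z)$. Let $k_\theta$ be the expected number of aligned inliers.

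**Lemma 1** *There is a family $\Theta$ of at most $N^{25}$ grids such that, for every rigid law, some $\theta\in\Theta$ satisfies $k_\theta\ge k/8-Cn\alpha$.*

The proof is in the Appendix. In part (i) of both theorems we have $n\alpha=o(k)$, so this grid satisfies $k_\theta\ge k/9$.

### 3.3 The case of two views

The cells with a given index $y$ form an epipolar strip in each image. For an integer $r\ge1$, let $s=s(\theta,r)$ be the number of indices $y$ for which both strips contain at least $r$ points. Define

$$\varepsilon(\theta,r)=2^r\,|\Theta|\binom Ns\,\omega_r^{\,s},\qquad \omega_r=\left(\frac{D^r}{r!}\right)^2. \tag{2}$$

**Proposition 1** *Under every background law, the expected number of pairs $(\theta,r)$ with $\varepsilon(\theta,r)\le\varepsilon$ is at most $\varepsilon$.*

For $r=1$ this criterion is close to (1). The gain $L$ comes from larger values of $r$: a pair of crowded strips costs two rare events in the background, but only one in a rigid scene.

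**Proof of Proposition 1:** A Poisson variable with mean at most $D$ is at least $r$ with probability at most $D^r/r!$. The $2N$ strip counts are independent, so $\mathbb P(s\ge s_0)\le\binom N{s_0}\omega_r^{s_0}$. Apply this to the least $s_0\le N$, if any, for which (2) is at most $\varepsilon$. We get $\mathbb P(\varepsilon(\theta,r)\le\varepsilon)\le\varepsilon2^{-r}/|\Theta|$. Summing over $\theta$ and $r$ gives the result. □

**Proof of Theorem 1 (i):** Take $r=\max(1,\lfloor L/8\rfloor)\ge L/16$, and answer "rigid" if $\varepsilon(\theta,r)\le\alpha$ for some $\theta\in\Theta$. By Proposition 1, a false alarm has probability at most $\alpha$.

We first check that
$$N\omega_r\ge\log^2(1/\alpha). \tag{3}$$
If $r=1$, then $N\omega_r=ND^2\ge n^2\alpha$. Otherwise $r\le L/8\le\log(1/\alpha)$, so $r/D\le\xi$ and $\omega_r\ge(D/r)^{2r}\ge\xi^{-L/4}=\alpha^{1/4}$. This proves (3).

Now fix a rigid law and the grid of Lemma 1. The numbers $Z_y$ of aligned inliers with index $y$ are independent Poisson variables, with means $\kappa_y\le D$. For $C$ large enough, their average $\kappa=k_\theta/N$ satisfies $\kappa\ge100D^2/r$. Since $\kappa\le D$, this also gives $D\le r$.

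The number of indices with $Z_y\ge r$ is at most $s$, and it is a sum of independent Bernoulli variables. By convexity and $r!\ge(r/e)^r$, its mean is at least
$$\sum_ye^{-D}\frac{\kappa_y^r}{r!}\ \ge\ Ne^{-r}\frac{\kappa^r}{r!}\ \ge\ N\omega_r\left(\frac{\kappa r}{e^2D^2}\right)^r\ \ge\ 13N\omega_r .$$
By (3) and Chebyshev's inequality, $s\ge6N\omega_r$ with probability $1-o(1)$, uniformly over rigid laws. In that case $\binom Ns\omega_r^s\le(eN\omega_r/s)^s\le2^{-s}$, and
$$\varepsilon(\theta,r)\le2^rN^{25}2^{-\log^2(1/\alpha)}\le\alpha.\qquad\square$$

### 3.4 The case of three views

We assume here that $n\alpha\ge\log^4(1/\alpha)$. For a given grid, let $A_1,A_2,A_3$ be the $N\times N$ matrices of cell counts. The number of triples of points that satisfy the three constraints is $\operatorname{tr}(A_1A_2A_3)$. Its mean varies by order $D^3$ from one background law to another. We shall see that most of this variation is carried by the large singular values. Put
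$$\Delta=10\sqrt{D\log N},$$
and note that $\Delta\le D\le\Delta^2$.

**Definition 4** *Let $\tilde A_v$ be obtained from $A_v$ by setting to zero all singular values larger than $2\Delta$. The grid $\theta$ is meaningful if*
$$T(\theta):=\operatorname{tr}(\tilde A_1\tilde A_2\tilde A_3)>104\,\Delta D^2 .$$

**Proposition 2** *Under every background law, the expected number of meaningful grids in $\Theta$ is $O(N^{-7})$.*

Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $M_v=\mathbb EA_v$ and $W_v=A_v-M_v$. The entries of $M_v$ lie in $[0,D/N]$, so $\|M_v\|_F\le D$. Let $\bar M_v$ be obtained from $M_v$ by setting to zero all singular values larger than $\Delta$, and let $Y_v=W_v+\bar M_v$.

We use the matrix Bernstein inequality [20, Theorem 1.6]. It states that a sum of independent centred $N\times N$ matrices $H_i$, each of norm at most $1$, has norm at least $t$ with probability at most $2N\exp(-t^2/(2\sigma^2+2t/3))$. Here $\sigma^2$ bounds both $\|\sum\mathbb EH_iH_i^T\|$ and $\|\sum\mathbb EH_i^TH_i\|$.

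Under a background law or a rigid law, each image taken alone is a Poisson process. The entries of $A_v$ are thus independent Poisson variables, and the row and column sums of $M_v$ are at most $D$. Writing Poisson variables as limits of binomial ones, we may take $\sigma^2=D$. Since $\Delta^2/(2D+2\Delta/3)\ge33\log N$, we obtain

$$\mathbb P(\|W_v\|>t)\le2N^{1-33t/\Delta}\quad(t\ge\Delta),\qquad\text{hence}\qquad \mathbb E\|Y_v\|^4\le C\Delta^4. \tag{4}$$

**Lemma 2** *If $\|W_v\|\le\Delta$ for $v=1,2,3$, then $|T(\theta)-\operatorname{tr}(Y_1Y_2Y_3)|\le96\Delta D^2$.*

**Proof:** The matrix $M_v-\bar M_v$ has rank at most $D^2/\Delta^2$. We have $A_v=Y_v+(M_v-\bar M_v)$ with $\|Y_v\|\le2\Delta$. By Weyl's inequality, $A_v$ has at most $D^2/\Delta^2$ singular values larger than $2\Delta$. Hence
$$\tilde A_v-Y_v=(M_v-\bar M_v)-(A_v-\tilde A_v)$$
has rank at most $2D^2/\Delta^2$. Its norm is at most $4\Delta$, so its singular values sum to at most $8D^2/\Delta$. Replace $\tilde A_v$ by $Y_v$ one factor at a time. The other two factors have norm at most $2\Delta$, so each replacement changes the trace by at most $32\Delta D^2$. □

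**Proof of Proposition 2:** Fix a grid and expand $\operatorname{tr}(Y_1Y_2Y_3)$ into eight terms. Four of them contain at least two factors $\bar M_v$. When all $\|W_v\|\le\Delta$, each of these is at most $\Delta D^2$, by the inequality $|\operatorname{tr}(PQR)|\le\|P\|\,\|Q\|_F\|R\|_F$.

Each of the other four terms can be written $\operatorname{tr}(W_vH)$, where $H$ depends only on the other two images. Condition on these images and suppose that $\|H\|\le\Delta^2$. The term is then a linear combination of independent centred Poisson variables. Its coefficients are bounded by $\Delta^2$, and its variance is at most $(D/N)\|H\|_F^2\le D\Delta^4$. By Bernstein's inequality, it exceeds $\Delta^3$ with probability at most
$$\exp\bigl(-\Delta^2/(2D+2\Delta/3)\bigr)\le N^{-33}.$$
Since $\Delta^3\le\Delta D^2$, Lemma 2 and (4) show that $T(\theta)\le104\Delta D^2$, except with probability $O(N^{-32})$. We conclude by summing over $\Theta$. □

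**Proof of Theorem 2 (i):** Answer "rigid" if some grid of $\Theta$ is meaningful. Proposition 2 controls false alarms. Fix a rigid law and the grid of Lemma 1, and take $C$ so large that $k\ge2000\Delta D^2$.

Classify inliers and outliers by the cell, if any, that they occupy in each image. The numbers $Z_i$ of elements of the various types $i$ are independent Poisson variables, with means $\rho_i$. We have $A_v=\sum_iZ_iU_v^i$, where $U_v^i$ is either zero or a matrix whose only nonzero entry is a $1$.

*The mean.* The second and third central moments of $Z_i$ both equal $\rho_i$. Therefore
$$\mathbb E\operatorname{tr}(Y_1Y_2Y_3)=\sum_i\rho_i\operatorname{tr}(U_1^iU_2^iU_3^i)+\operatorname{tr}(\bar M_1\bar M_2\bar M_3)+\sum_i\rho_i\operatorname{tr}\bigl(U_1^iU_2^i\bar M_3+U_1^i\bar M_2U_3^i+\bar M_1U_2^iU_3^i\bigr).$$
The first term is $k_\theta$, and the second is at most $\Delta D^2$ in absolute value.

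For the last sum we bound the entries of $\bar M_v$. We have $M_v-\bar M_v=M_vM_v^\sharp M_v$, where $M_v^\sharp$ is the pseudo-inverse of $M_v-\bar M_v$ and has norm at most $1/\Delta$. The rows and columns of $M_v$ have Euclidean norm at most $D/\sqrt N$. Every entry of $\bar M_v$ is thus bounded by
$$\frac DN+\frac{D^2}{N\Delta}\le\frac{2D^2}{N\Delta}.$$
The types that occupy a cell of a given image have total mean at most $ND$. Each of the three parts of the last sum is then bounded by $2D^3/\Delta\le2\Delta D^2$. Hence
$$\mathbb E\operatorname{tr}(Y_1Y_2Y_3)\ge k_\theta-7\Delta D^2. \tag{5}$$

*The variance.* The Poisson Poincaré inequality [11, Theorem 18.7] states that $\operatorname{Var}F\le\sum_i\rho_i\,\mathbb E(\nabla_iF)^2$, where $\nabla_iF$ is the change in $F$ when $Z_i$ increases by one. For $F=\operatorname{tr}(Y_1Y_2Y_3)$, this change is a sum of seven traces, in which one, two or three factors $Y_v$ are replaced by $U_v^i$. Only inliers occupy more than one image, so
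$$\sum_i\rho_i\operatorname{tr}(U_1^iY_2Y_3)^2\le\frac DN\|Y_2Y_3\|_F^2\le D\|Y_2\|^2\|Y_3\|^2,$$
$$\sum_i\rho_i\operatorname{tr}(U_1^iU_2^iY_3)^2\le k\|Y_3\|^2,\qquad\sum_i\rho_i\operatorname{tr}(U_1^iU_2^iU_3^i)^2\le k.$$
The same bounds hold after cyclic permutation. By (4), $\operatorname{Var}F\le C(D\Delta^4+k\Delta^2)=o(k^2)$.

Combine this with (4), (5) and Lemma 2. With probability $1-o(1)$, uniformly over rigid laws,
$$T(\theta)\ge(1/9-o(1))\,k-103\Delta D^2>104\Delta D^2.\qquad\square$$

## 4 Absolute limits

### 4.1 Reduction to generating functions

In this section $N=\lceil2/\alpha\rceil$, and each image is divided into $N^2$ square pixels. Every $h_v$ is the identity, and the scene points $X$ are uniform in the cube. Given $X$, the points $m_v$ are independent, each uniform in the pixel that contains $\pi_vX$. The errors are then less than $\alpha$.

All intensities will be constant on pixels. Given the pixel counts, the points are therefore uniform in their pixels under every law considered, and it is enough to compare the laws of the counts. We shall draw the intensities at random, which produces a mixture $P_0$ of background laws and a mixture $P_1$ of rigid laws. Every test has risk at least $1-\frac12\|P_1-P_0\|_1$, so our aim is to make this distance small.

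Let $\Omega$ be a finite set. The generating function of a finite signed measure $\mu$ on $\mathbb N^\Omega$ is
$$\sum_j\mu(j)\prod_{e\in\Omega}(1+u_e)^{j_e},\qquad u\in[-1,0]^\Omega.$$
It determines $\mu$. Independent Poisson counts with means $\lambda_e$ have generating function $e^{\langle\lambda,u\rangle}$. Products correspond to convolutions, and convolution with a probability does not increase $\|\cdot\|_1$.

For $b>0$ and a power series $R(u)=\sum_\beta R_\beta u^\beta$, set
$$\|R\|_b^2=\sum_\beta R_\beta^2\,\beta!\,b^{-|\beta|}.$$
By the multinomial formula, the associated scalar product satisfies
$$\bigl(\langle\chi,u\rangle^i,\ \langle\chi',u\rangle^i\bigr)_b=i!\,\langle\chi,\chi'\rangle^i\,b^{-i}. \tag{6}$$

**Lemma 3** *If $\|R\|_b<\infty$, then $e^{b\langle\mathbf 1,u\rangle}R(u)$ is the generating function of a signed measure $\mu$ with $\|\mu\|_1\le\|R\|_b$.*

This is the classical expansion in Charlier polynomials, recalled in the Appendix.

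### 4.2 The case of two views

The proof rests on the identity
$$e^{\kappa uu'}\,e^{\kappa u^2/2}\,e^{\kappa u'^2/2}=e^{\kappa(u+u')^2/2}.$$
Formally, common points together with independent Gaussian fluctuations of the two intensities are the same thing as one common fluctuation. We need a bounded substitute for the Gaussian.

Given an integer $\ell$, consider the symmetric tridiagonal $\ell\times\ell$ matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{\ell-1}$. Let $G$ be distributed according to its spectral measure at the first basis vector (the Gauss–Hermite quadrature). Then $|G|\le2\sqrt\ell$. The moments of $G$ are sums of positive weights over closed walks, and the infinite matrix gives the standard Gaussian moments in the same way. So the moments of $G$ lie between $0$ and the Gaussian ones, and they equal the Gaussian ones for all orders less than $2\ell$. Let $\varphi(t)=\mathbb Ee^{tG}$.

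**Proof of Theorem 1 (ii):** Our intensities will be constant on each strip of index $y$, and independent from one index to another. The positions along the strips then carry no information, and we have to compare $N$ independent pairs of counts. Put
$$\lambda=\frac nN,\qquad\rho=\frac kn,\qquad J=\lceil8/p\rceil,\qquad\sigma^2=\frac{k}{NJ},\qquad\ell=\lceil4L\rceil\le5L .$$
Take $c=\eta^2/(60J)$. Since $N\le3/\alpha$, the hypothesis on $k$ gives
$$2J\sigma\sqrt\ell\le\eta\lambda. \tag{7}$$
Define
$$\Psi_0=\varphi(\sigma(u+u')),\qquad\Psi_1=e^{\sigma^2uu'}\varphi(\sigma u)\varphi(\sigma u').$$

For $i+j\le J$ and $\lambda'\ge(1-p/2)\lambda$, the function $e^{\lambda'(u+u')}\Psi_0^i\Psi_1^j$ generates a probability. Indeed, give the two counts a common Poisson component with mean $j\sigma^2$. Add to each a conditionally independent Poisson variable whose mean is $\lambda'-j\sigma^2$ plus $\sigma$ times a sum of $i+j$ independent copies of $G$. Of these copies, $i$ are shared by the two counts and $j$ are not. By (7), the means are at least $(1-p/2)\lambda-(1-p)\lambda-\eta\lambda\ge0$.

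With $\lambda'=\lambda$, the choice $(i,j)=(J,0)$ defines $P_0$, and $(0,J)$ defines $P_1$. In both cases the total intensities lie between $(1-\eta)n$ and $(1+\eta)n$. Let $b=p\lambda/2$ and write
$$e^{\lambda(u+u')}(\Psi_1^J-\Psi_0^J)=\sum_{j<J}\Bigl[e^{(\lambda-b)(u+u')}\Psi_0^{J-1-j}\Psi_1^j\Bigr]\Bigl[e^{b(u+u')}(\Psi_1-\Psi_0)\Bigr].$$
The first bracket generates a probability. Applying Lemma 3 to the second and summing over the strips, we get
$$\|P_1-P_0\|_1\le NJ\,\|\Psi_1-\Psi_0\|_b .$$

The coefficients of $\Psi_0$ and $\Psi_1$ lie between $0$ and those of $e^{\sigma^2(u+u')^2/2}$, and they equal the latter in all degrees less than $2\ell$. By (6), and since $2\sigma^2/b\le\rho/2$,
$$\|\Psi_1-\Psi_0\|_b^2\le\sum_{j\ge\ell}\frac{\sigma^{4j}}{4^j\,j!^2}\,(2j)!\left(\frac2b\right)^{2j}\le\sum_{j\ge\ell}\left(\frac\rho2\right)^{2j}\le4\left(\frac\rho2\right)^{2\ell}.$$

Finally, $\rho/2\le\xi^{-1/2}$. This is clear if $\xi\le4$. If $\xi>4$, it follows from
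$$\rho\le\frac{n\alpha}L=\frac{\log\xi}{\xi-2}\le\frac{2\log\xi}{\xi}.$$
Hence $(\rho/2)^\ell\le\xi^{-2L}=\alpha^2$, and $\|P_1-P_0\|_1\le2NJ\alpha^2\to0$. □

### 4.3 Hiding clusters in a bounded intensity

With three views, an inlier creates a correlation of order three, which Gaussian fluctuations cannot imitate. The images also no longer split into independent strips. The next proposition handles both difficulties, for clusters of any size.

Let $\Omega$ be a finite set of pixels and let $q>0$. Each nonempty $S\subset\Omega$ occurs as a *cluster* an independent Poisson number of times, with mean $\tau_S$, and each occurrence puts one point in every pixel of $S$. Assume that
$$a_e:=\sum_{S\ni e}\tau_S\le(1-p)q\qquad\text{for all }e\in\Omega.$$
The generating function of the resulting counts is $\exp(\langle a,u\rangle+\Phi(u))$, where
$$\Phi(u)=\sum_S\tau_S\sum_{S'\subset S,\ |S'|\ge2}\ \prod_{e\in S'}u_e .$$

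**Definition 5** *A pattern with overlap $\Lambda$ is a centred random vector $\chi\in[-1,1]^\Omega$ such that $\mathbb E|\langle\chi,\chi'\rangle|^i\le\Lambda^ii!$ for all $i\ge1$, where $\chi'$ is an independent copy of $\chi$.*

**Proposition 3** *Suppose that $\Phi$ is a finite sum*
$$\Phi(u)=\sum_m\gamma_m\,\frac{\mathbb E\langle\chi_m,u\rangle^{j_m}}{j_m!}, \tag{8}$$
*where $\gamma_m\in\mathbb R$, $j_m\ge2$, and $\chi_m$ is a pattern with overlap $\Lambda_m$. Let $\ell\ge\max_m j_m$ be an integer, and put*
$$t_m=\sqrt{\frac p{8q\Lambda_m}},\qquad g_m=|\gamma_m|\left(\frac\ell{qt_m}\right)^{j_m},\qquad g=\sum_mg_m .$$
*Assume that*
$$\max_mt_m\le\frac\eta{4\ell},\qquad\max_e\sum_mg_mt_m^2\,\mathbb E\chi_{m,e}^2\le\frac{\eta^2}{16\ell}. \tag{9}$$
*Then there are random vectors $f^0,f^1\in[-\eta,\eta]^\Omega$ with the following property. Let $P_0$ be the law of counts that are, given $f^0$, independent Poisson with means $q(1+f_e^0)$. Let $P_1$ be the law of the clusters plus an independent family of counts that are, given $f^1$, independent Poisson with means $q(1+f_e^1)-a_e$. Then*
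$$\|P_1-P_0\|_1\le8|\Omega|\,(g+q|\Omega|)\,2^{-\ell}. \tag{10}$$

**Proof:** *Step 1: isolating one degree.* By V. A. Markov's coefficient inequality [17], if a polynomial of degree at most $\ell$ is bounded by $1$ on $[-1,1]$, its coefficient of degree $j$ is at most $\ell^j$ in absolute value. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_j$ on $[-1,1]$, of total variation at most $\ell^j$, such that
$$\int r^i\,d\nu_j(r)=\mathbf 1_{i=j}\qquad(0\le i\le\ell).$$

Take the product of the positive part of $\gamma_m(qt_m)^{-j_m}\nu_{j_m}$ with the law of $\chi_m$, push it forward by $(r,\chi)\mapsto t_mr\chi$, and sum over $m$. This defines a positive measure $\Gamma_0$ on $\mathbb R^\Omega$. The negative parts define $\Gamma_1$ in the same way. Both measures have zero first moment, and their masses sum to at most $g$. With $\Gamma=\Gamma_0-\Gamma_1$, expanding the exponential gives
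$$\int\bigl(e^{q\langle w,u\rangle}-1\bigr)\,d\Gamma(w)=\Phi(u)+R(u), \tag{11}$$
where
$$R(u)=\sum_m\gamma_m(qt_m)^{-j_m}\sum_{i>\ell}\Bigl(\int r^i\,d\nu_{j_m}\Bigr)\frac{(qt_m)^i\,\mathbb E\langle\chi_m,u\rangle^i}{i!}.$$
Let $b=pq/2$. By (6), the squared $b$-norm of the last fraction is
$$\left(\frac{q^2t_m^2}b\right)^i\frac{\mathbb E\langle\chi_m,\chi_m'\rangle^i}{i!}\le\left(\frac{q^2t_m^2\Lambda_m}b\right)^i=4^{-i}.$$
Therefore $\|R\|_b\le g2^{-\ell}$.

*Step 2: a path of random intensities.* For $s\in[0,1]$, let $f_s$ be the sum of the points of a Poisson process on $\mathbb R^\Omega$ with intensity $(1-s)\Gamma_0+s\Gamma_1$. By (9), each coordinate of $f_s$ is a centred compound Poisson variable with jumps at most $\eta/(4\ell)$ and variance at most $\eta^2/(16\ell)$. Bernstein's inequality gives
$$\mathbb P(\|f_s\|_\infty>\eta/2)\le2|\Omega|e^{-\ell}. \tag{12}$$

Write $[f]$ for the vector $f$ with its coordinates clipped to $[-\eta,\eta]$, and set
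$$F_s(f)=\exp\bigl(q\langle\mathbf 1+[f],u\rangle+s\Phi(u)\bigr).$$
This function generates a probability, namely the law of clusters with means $s\tau_S$ plus Poisson counts with means $q(1+[f]_e)-sa_e\ge0$. Let $P_s$ be generated by $\mathbb EF_s(f_s)$. Then $P_0$ and $P_1$ have the required form, with $f^0=[f_0]$ and $f^1=[f_1]$.

*Step 3: the speed of the path.* For bounded $F$, differentiating the Poisson series for $\mathbb EF(f_s)$ gives $-\mathbb E\int(F(f_s+w)-F(f_s))\,d\Gamma(w)$. Hence
$$\frac d{ds}\mathbb EF_s(f_s)=\mathbb E\Bigl[F_s(f_s)\,\Phi-\int\bigl(F_s(f_s+w)-F_s(f_s)\bigr)\,d\Gamma(w)\Bigr]. \tag{13}$$
We bound the norm of the signed measure generated by the bracket.

If $\|f_s\|_\infty\le\eta/2$, no clipping occurs in (13). By (11), the bracket equals
$$-\Bigl[F_s(f_s)\,e^{-b\langle\mathbf 1,u\rangle}\Bigr]\Bigl[e^{b\langle\mathbf 1,u\rangle}R\Bigr].$$
The first factor generates a probability, because $q(1-\eta/2)-(1-p)q-b\ge0$. By Lemma 3, the norm is at most $g2^{-\ell}$.

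In all cases the norm is at most $4q|\Omega|+2g$. Indeed,
$$\Phi=\sum_S\tau_S\Bigl(\prod_{e\in S}(1+u_e)-1-\sum_{e\in S}u_e\Bigr)$$
generates a measure of norm at most $\sum_S\tau_S(2+2|S|)\le4q|\Omega|$, and each $F_s(\cdot)$ generates a probability.

Integrating (13) over $s$ and using (12), we obtain
$$\|P_1-P_0\|_1\le g2^{-\ell}+2|\Omega|e^{-\ell}(4q|\Omega|+2g),$$
which implies (10). □

### 4.4 The case of three views

The exponent $5/2$ can be anticipated as follows. Put $d=n/N$, and give a random sign to each value of $x$, $y$ and $z$. Perturb the intensity of each pixel by a relative amount $t$ times the product of its two signs. The expected number of consistent triples increases by about $d^3t^3$. The perturbation stays below the spectral noise as long as $t\lesssim d^{-1/2}$, and about $t^{-2}$ such perturbations fit in a bounded intensity. Together they account for $d^3t\approx d^{5/2}$ triples. Proposition 3 shows that the imitation can be extended to all statistics at once.

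**Proof of Theorem 2 (ii):** Let $\Omega$ be the set of the $3N^2$ pixels, and let $q=n/N^2$ and $d=qN$. View $\Omega$ as the edge set of a complete tripartite graph whose vertices are the values of $x$, $y$ and $z$. The inliers are clusters on the triangles of this graph, each with mean $\tau=k/N^3$. Thus $a_e=k/N^2\le(1-p)q$, and
$$\Phi=\tau\sum_{x,y,z}\bigl(u_{xy}u_{yz}u_{zx}+u_{xy}u_{yz}+u_{yz}u_{zx}+u_{zx}u_{xy}\bigr).$$

*The cubic term.* Give independent uniform signs to the $3N$ vertices, and let $\chi_e$ be the product of the signs at the two ends of $e$. A product of three coordinates of $\chi$ has mean $1$ if the three edges form a triangle, and mean $0$ otherwise. Hence
$$\frac{\mathbb E\langle\chi,u\rangle^3}{3!}=\sum_{x,y,z}u_{xy}u_{yz}u_{zx}.$$
Moreover $\langle\chi,\chi'\rangle=\zeta_1\zeta_2+\zeta_2\zeta_3+\zeta_3\zeta_1$, where each $\zeta_v$ is a sum of $N$ independent signs. Its absolute value is at most $\zeta_1^2+\zeta_2^2+\zeta_3^2$, and $\mathbb E\zeta_v^{2i}\le(2N)^ii!$. So $\chi$ is a pattern with overlap $6N$.

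*The quadratic terms.* Give an independent sign $\sigma_y$ to each $y$. Let $\chi^\pm$ equal $\sigma_y$ on the edges $xy$, $\pm\sigma_y$ on the edges $yz$, and $0$ on the edges $zx$. Then
$$\sum_{x,y,z}u_{xy}u_{yz}=\frac12\left(\frac{\mathbb E\langle\chi^+,u\rangle^2}{2!}-\frac{\mathbb E\langle\chi^-,u\rangle^2}{2!}\right).$$
These are patterns with overlap $2N^2$, since they have $2N^2$ nonzero coordinates. The other two quadratic terms are treated in the same way. We obtain (8) with seven terms.

*The conditions (9).* Take $\ell=\lceil10\log n\rceil$. We have $n=Nd$ and $d\ge\frac13\log^4(1/\alpha)$, so $d/\ell^3\to\infty$. All the $t_m$ are at most $t:=\sqrt{p/(48d)}$, which is their value for the cubic term. This gives the first condition. The sum in the second condition is at most
$$\frac{\tau\ell^3}{q^3t}+\frac{3\tau\ell^2}{q^2}=\sqrt{\frac{48}p}\,\frac{k\ell^3}{d^{5/2}}+\frac{3k\ell^2}{Nd^2}.$$
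The last term is at most $3\ell^2/d=o(1/\ell)$. The first is at most $\eta^2/(32\ell)$ when $k\le c(n\alpha)^{5/2}/\log^4n$ with $c$ small enough. So (9) holds.

It follows that $g_m\le t_m^{-2}\le Cn$ for each $m$. Since $|\Omega|\le3n^2$ and $q|\Omega|=3n$, (10) gives $\|P_1-P_0\|_1\le Cn^32^{-\ell}\to0$. The law $P_0$ is a mixture of background laws and $P_1$ is a mixture of rigid laws, with total intensities $n(1+f_e^0)$ and $n(1+f_e^1)$. □

### 4.5 The case of more views

Additional views cannot raise the limit indefinitely. The following statement uses no geometry, so it applies to any arrangement of cameras.

**Proposition 4** *Fix any $V\ge2$. Consider a Poisson process of $V$-tuples of image points whose intensity in each image is at most $(1-p)n$, and redraw each point uniformly in its pixel. If $n\ge C_V\,\alpha^{-2}\log^3(1/\alpha)$, one can add Poisson outliers with random intensities so that the law of the $V$ images is at distance $o(1)$ from a mixture of background laws. All total intensities lie between $(1-\eta)n$ and $(1+\eta)n$.*

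**Proof:** Take $q=n/N^2$ and $\ell=\lceil10\log n\rceil$. The ratio $q/\ell^3$ is as large as we wish if $C_V$ is large. For a set $S'$ of $j$ pixels, $2\le j\le V$, let $\chi^\pm$ consist of uniform signs on $S'$, conditioned to have product $\pm1$, and of zeros elsewhere. These are patterns with overlap $V$, and
$$\prod_{e\in S'}u_e=\frac1{2\,j!}\bigl(\mathbb E\langle\chi^+,u\rangle^j-\mathbb E\langle\chi^-,u\rangle^j\bigr).$$
This gives (8), with all $t_m$ equal to $t=\sqrt{p/(8qV)}$. We have $t\le\eta/(4\ell)$ and $\ell\le qt$. The sum in (9) is at most
$$2^Vq\left(\frac{\ell}{qt}\right)^2t^2=\frac{2^V\ell^2}q\le\frac{\eta^2}{16\ell}.$$
Summing this bound over the pixels gives $g\le|\Omega|/t^2=O(n)$. Since $|\Omega|=O(n)$ and $q|\Omega|=Vn$, the bound (10) tends to $0$. □

### 4.6 A few remarks

The backgrounds used in the lower bounds are close to uniform in value, but they oscillate at the scale of the pixels. The theorems describe the price of a guarantee that covers such densities, as the guarantee of (1) does. They do not give the thresholds for a density that is known or smooth. In the proof of Theorem 1 (ii), the parameter $\eta$ enters only through $c=\eta^2/(60J)$, so it may tend to $0$ with $\alpha$. With $k=(1-p)n$, a relative uncertainty $\eta$ on the density thus prevents two-view detection as soon as $n\ge C_p\,\eta^{-2}\alpha^{-1}\log(1/\alpha)$.

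The outliers carry the fluctuations of the intensity in both constructions. Our impossibility statements therefore do not cover $p=0$.

Once $\Theta$ is given, both tests run in time polynomial in $n$ and $1/\alpha$. The degree is large and the constants have not been optimized, so we make no claim about their practical performance.

## 5 Conclusion

For Poisson backgrounds of bounded density, cameras of bounded distortion and a fixed positive proportion of outliers, too many non-matched points make rigidity undetectable by any method. With two views this happens at order $\alpha^{-1}\log(1/\alpha)$ points, which confirms the limit suggested in [15] up to a logarithm. With three views it happens at $\alpha^{-5/3+o(1)}$ points. This is well beyond the $\alpha^{-3/2}$ allowed by counting, because the part of the background that produces most accidental triples can be estimated and removed. For any fixed number of views the exponent is at most $2$. Its exact value for four or more views remains open, as does the exact logarithmic factor for three.

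## Appendix

**Proof of Lemma 1** — A map $h$ of Definition 1 can be written $h(a)=(Pa+w)/(1+\langle w',a\rangle)$, with eight coefficients. Its Jacobian determinant is a constant divided by $(1+\langle w',a\rangle)^3$, and lies between $K^{-2}$ and $K^2$ in absolute value. The denominator therefore lies between $K^{-4/3}$ and $K^{4/3}$ on $I$. It follows that the coefficients are bounded, and that two such maps differ by at most $\alpha$ on $I$ when their coefficients differ by at most $c\alpha$.

So there is a set of at most $(C/\alpha)^8$ such maps that approximates every other one within $\alpha$. Let $\Theta$ consist of all rigs formed from this set, with all eight choices of partitions. Then $|\Theta|\le8(C/\alpha)^{24}\le N^{25}$.

Consider a rigid law with rig $(h_v)$, and let $(\tilde h_v)$ be an approximating rig. If a coordinate of $X$ is within $1/(4N)$ of $0$ or $1$, then some $m_v$ is within $C\alpha$ of the curve $h_v(\partial I)$, whose length is at most $4K$. The expected number of such inliers is at most $Cn\alpha$.

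For any other inlier, each coordinate of $X$ is at distance at least $1/(4N)\ge4K\alpha$ from all the endpoints of one of the two partitions. For the corresponding grid, the open disc with centre $\pi_vX$ and radius $4K\alpha$ lies in one element of the product partition. Its image under $\tilde h_v$ contains the open disc with centre $\tilde h_v(\pi_vX)$ and radius $4\alpha$. Since $|m_v-\tilde h_v(\pi_vX)|\le2\alpha$, the inlier is aligned with this grid. One of the eight grids therefore has $k_\theta\ge(k-Cn\alpha)/8$. □

**Proof of Lemma 3** — Let $P$ be the law of independent Poisson variables $Z_e$ with mean $b$. Define the Charlier polynomials $C_\beta$ (see [12, 23]) by
$$\mathcal L_t:=\prod_ee^{-t_e}(1+t_e/b)^{Z_e}=\sum_\beta C_\beta(Z)\frac{t^\beta}{\beta!}.$$
A direct computation gives
$$\mathbb E\,\mathcal L_t\mathcal L_{t'}=e^{\langle t,t'\rangle/b},\qquad\mathbb E\Bigl[\mathcal L_t\prod_e(1+u_e)^{Z_e}\Bigr]=e^{b\langle\mathbf 1,u\rangle+\langle t,u\rangle}.$$
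By the first identity, the $C_\beta$ are orthogonal in $L^2(P)$, with $\mathbb EC_\beta^2=\beta!\,b^{-|\beta|}$. By the second, the measure $C_\beta P$ is generated by $e^{b\langle\mathbf 1,u\rangle}u^\beta$. Hence $F=\sum_\beta R_\beta C_\beta$ converges in $L^2(P)$, and $\mu=FP$ has the required generating function. Finally,
$$\|\mu\|_1=\mathbb E|F|\le(\mathbb EF^2)^{1/2}=\|R\|_b.\qquad\square$$
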